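\documentclass[letterpaper,10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newenvironment{proof}{\par\vspace{.1cm}\noindent{\sc Proof.}\ }{\hfill$\Box$\par\vspace{.1cm}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The number of inputs needed for the remnant control of many Preisach hysteresis operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Preisach operators driven by fixed linear combinations of $d$ shared inputs, and ask how many inputs are needed to assign all their remnants. The weighting functions are smooth, the signal at each operator is limited in amplitude, and the initial state is depolarized. For $N$ identical operators with a nonzero weighting function of arbitrary sign and $d\geq2$, we prove that the best possible stroke over which all remnants can be set independently is of order $N^{-2/(d-1)}$, with constants independent of $N$ and $d$. Keeping any fixed fraction of the stroke of a single operator takes $\Theta(\log N)$ inputs. For a continuum of operators on an $n$-dimensional ball with a positive weighting function, $n+1$ continuous inputs are necessary and sufficient to reach a $C^2$-open set of remnant profiles. We also give a recursive algorithm that attains the optimal order of stroke without identifying the weighting function.
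\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{H}{ysteretic} materials keep part of their deformation or polarization after the driving field is removed. This remnant allows an actuator to hold its position without power. Its dependence on the past input is commonly described by the Preisach operator \cite{Mayergoyz,Brokate}.

The problem of steering the remnant of one Preisach operator to a prescribed value was formulated by Vasquez-Beltran, Jayawardhana and Peletier \cite{VJP}, who update the amplitude of a triangular pulse recursively. Newton and secant updates were studied in \cite{Keulen}. The motivating application is the hysteretic deformable mirror \cite{Huisman}, where the remnant serves to save wires. Since each pixel remembers its setting, $N$ pixels can share $2\sqrt N$ row and column electrodes. The control strategy in \cite{Huisman} uses the fact that, for amplitudes in a suitable range, the attenuated pulses received by the other pixels can be disregarded.

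This leaves open how far the saving can go. An array of memoryless linear actuators with $d$ inputs produces only a $d$-dimensional family of shapes. Linear dynamics do not remove all obstructions either: a real-analytic linear ensemble with finitely many inputs is not $L^2$-controllable if its parameter space has dimension two or more \cite{Chen}. Hysteretic elements driven by linear combinations of a few signals occur in the vector Preisach model \cite{Mayergoyz} and in recent work on multi-field return-point memory \cite{Croce}. To our knowledge, the number of remnants that such signals can assign has not been determined.

In this paper we determine the trade-off between the number of actuators, the number of inputs and the stroke, up to constant factors. We assume smooth weighting functions, a limit on the amplitude at each actuator, and a depolarized initial state. Firstly, Theorem \ref{thm:array} shows that for $N$ identical operators with a nonzero weighting function and $d\geq2$ inputs, the best stroke over all linear ways of distributing the inputs is of order $N^{-2/(d-1)}$. Thus two inputs control any number of actuators. By Proposition \ref{prop:log}, $\Theta(\log N)$ inputs are necessary and sufficient to keep any fixed fraction of the full stroke. The weighting function may change sign, as it does for butterfly loops. Secondly, Theorem \ref{thm:continuum} treats a continuous layer on an $n$-dimensional ball. Under a nondegeneracy condition, satisfied by all positive weighting functions, the least number of continuous inputs with which a $C^2$-open set of remnant profiles can be reached exactly is $n+1$. For a surface this number is three. Thirdly, Proposition \ref{prop:algorithm} extends the recursion of \cite{VJP} to the arrays and layers constructed in these two theorems.

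The exponent $(d-1)/2$ is known from the metric entropy of convex sets \cite{Dudley,Bronshtein}, and our constructions adapt the perturbations of a strictly convex surface used there. The main difficulty lies in the upper bound. The joint memory of the operators is an entire nested family of convex sets, and the remnant need not be a convex function of the coefficients of the input. We replace convexity by a two-point inequality (Proposition \ref{prop:two}). We then combine it with classical tools: Minty's parametrization of monotone sets \cite{Minty}, Milman's ellipsoid \cite{Milman,Pisier}, sparse approximation in the manner of Smolyak \cite{Smolyak}, and the Sauer--Shelah lemma \cite{Sauer}.

\section{PRELIMINARIES}

We write $Q=[0,1]^2$, $|\cdot|$ for the Euclidean norm, and $\Omega$ for the closed Euclidean unit ball of $\R^n$. Smooth means $C^\infty$ on a neighborhood, and $C^r$ is the H\"older space when $r$ is not an integer. On $Q$ we use the norm $\|\nu\|_{C^1}=\sup(|\nu|+|\partial_\alpha\nu|+|\partial_\beta\nu|)$.

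\subsection{The Preisach hysteresis operator}

We consider continuous signals $u:[0,\tau]\to[-1,1]$ with $u(0)=u(\tau)=0$, where $\tau>0$ is arbitrary. The relay $\mathcal R_{\alpha,\beta}$ switches to $+1$ when $u>\alpha$, switches to $-1$ when $u<-\beta$, and otherwise keeps its state. Our $\beta$ thus has the opposite sign to that of \cite{VJP}. The initial state is \emph{depolarized}: a relay starts at $+1$ exactly when $\alpha<\beta$. Relays outside $Q$ then end in their initial state. Up to a constant independent of $u$, the remnant for a weighting function $\nu\in C^1(Q)$ is therefore
\begin{equation*}
\Gamma^\nu[u]:=\iint_Q\nu(\alpha,\beta)\big(\mathcal R_{\alpha,\beta}(u)\big)(\tau)\dd\alpha\dd\beta .
\end{equation*}

We parametrize the final interface by reading the signal backwards. For $0\leq t\leq\tau$ let
\begin{equation*}
f(t):=\max_{[\tau-t,\tau]}u,\qquad g(t):=\max_{[\tau-t,\tau]}(-u).
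\end{equation*}
For $\tau\leq t\leq\tau+1$ let $f(t):=\max\{f(\tau),t-\tau\}$ and $g(t):=\max\{g(\tau),t-\tau\}$. Both functions are continuous and nondecreasing from $0$ to $1$. Integrals without limits are Stieltjes integrals over $[0,\tau+1]$.

\begin{lemma}\label{lem:area}
Let two signals $u_0,u_1$ on $[0,\tau]$ have the curves $(f_0,g_0)$ and $(f_1,g_1)$. Put $\varphi=f_1-f_0$, $\psi=g_1-g_0$, $f_\theta=f_0+\theta\varphi$ and $g_\theta=g_0+\theta\psi$. Then
\begin{multline}\label{eq:area}
\Gamma^\nu[u_1]-\Gamma^\nu[u_0]\\
=2\int_0^1\!\!\int\nu(f_\theta,g_\theta)(\varphi\dd g_\theta-\psi\dd f_\theta)\dd\theta .
\end{multline}
In particular,
\begin{equation}\label{eq:lip}
|\Gamma^\nu[u_1]-\Gamma^\nu[u_0]|\leq4\|\nu\|_\infty\|u_1-u_0\|_\infty .
\end{equation}
\end{lemma}
\begin{proof}
The final state of a relay is decided by the last excursion of $u$ out of $[-\beta,\alpha]$, or by the sign of $\beta-\alpha$ if there is no excursion. In both cases it is $+1$ exactly when $f$ exceeds $\alpha$ before $g$ exceeds $\beta$. Up to a null set, these are the relays to the left of the curve $(f,g)$. With $\Phi(\alpha,\beta)=\int_0^\alpha\nu(\alpha',\beta)\dd\alpha'$ we obtain
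\begin{equation*}
\Gamma^\nu[u]=2\int\Phi(f,g)\dd g-\iint_Q\nu .
\end{equation*}
The derivative of $\int\Phi(f_\theta,g_\theta)\dd g_\theta$ with respect to $\theta$ is
\begin{equation*}
\int(\nu\varphi+\psi\,\partial_\beta\Phi)\dd g_\theta+\int\Phi\dd\psi .
\end{equation*}
Since $\psi$ vanishes at both ends, the last term equals $-\int\psi\,(\nu\dd f_\theta+\partial_\beta\Phi\dd g_\theta)$. This proves \eqref{eq:area}. The bound \eqref{eq:lip} follows from $|\varphi|,|\psi|\leq\|u_1-u_0\|_\infty$.
\end{proof}

\subsection{The remnant control problem with shared inputs}

Let $X$ be a set of sites, where the site $x$ carries a Preisach operator with weighting function $\mu_x$. A \emph{pattern} with $d$ inputs is an arbitrary map $a:X\to\R^d$. A \emph{control} is a continuous function $v:[0,\tau]\to\R^d$ with $v(0)=v(\tau)=0$ such that all the signals
\begin{equation*}
u_x(t):=\ip{a(x)}{v(t)}
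\end{equation*}
take values in $[-1,1]$. The pattern represents a fixed linear distribution of voltages. Row and column electrodes are the case in which each $a(x)$ is a difference of two coordinate vectors. The amplitude limit represents the largest field that the material tolerates.

A control produces the \emph{remnant profile} $\gamma(x)=\Gamma^{\mu_x}[u_x]$, and such profiles are called \emph{reachable}. For $N$ sites, the \emph{stroke} of a pattern is the supremum of the side lengths of the axis-parallel cubes contained in the closure of the reachable set in $\R^N$. When all sites have the same weighting function $\mu$, we define
\begin{equation*}
S(N,d):=\sup\{\text{stroke of }a\ |\ a:\{1,\dots,N\}\to\R^d\}.
\end{equation*}
The stroke of a single operator is $S_1:=S(1,1)$. The closure only strengthens our upper bounds, since the cubes that we construct are reached exactly.

\section{THE PROPERTIES OF THE REMNANT PROFILE}

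We show in this section that the reachable profiles are, on average, close to a linear space of low dimension. Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $B$ and polar body $V=B^\circ$. Until Proposition \ref{prop:converse}, all controls take values in $V$. For a unit vector $y$, let $(f_y,g_y)$ be the curve of the signal $\ip yv$, and write $\Gamma^\nu(y):=\Gamma^\nu[\ip yv]$.

\begin{proposition}\label{prop:two}
Fix a control. There is a map $M$ from the unit sphere to $2V$ such that $\ip y{M(y)}=1$ and
\begin{equation}\label{eq:D}
D(y,z):=\ip{z-y}{M(z)-M(y)}\geq0
\end{equation}
for all unit vectors $y,z$. Moreover, for every $\nu\in C^1(Q)$ there are affine functions $\ell_y$ on $\R^d$, depending linearly on $\nu$, such that $\ell_y(y)=\Gamma^\nu(y)$ and
\begin{equation}\label{eq:two}
|\ell_z(y)-\ell_y(z)|\leq2\|\nu\|_{C^1}\big(D(y,z)+\|z-y\|^2\big).
\end{equation}
\end{proposition}
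\begin{proof}
We first choose a Borel function $p_y:[0,\tau+1]\to V$ with
\begin{equation*}
\ip y{p_y(t)}=f_y(t),\qquad\ip z{p_y(t)}\leq f_z(t)
\end{equation*}
for all unit vectors $z$. For $t\leq\tau$, take the value of $v$ at the latest time in $[\tau-t,\tau]$ at which $\ip yv$ is maximal. This time is monotone in $t$. For $t>\tau$, take $p_y(\tau)$ if $f_y(\tau)\geq t-\tau$. Otherwise take $(t-\tau)y^*$, where $y^*\in V$ is fixed and $\ip y{y^*}=1$. The same construction applied to $-v$ gives a function $q_y$ associated with $g_y$. Define
\begin{align*}
M(y)&:=\int(p_y\dd g_y+q_y\dd f_y),\\
P(y)&:=\int\nu(f_y,g_y)(p_y\dd g_y-q_y\dd f_y).
\end{align*}
Then $M(y)\in2V$ and $\ip y{M(y)}=\int\dd(f_yg_y)=1$.

Put $h=z-y$, $\varphi=f_z-f_y$ and $\psi=g_z-g_y$. By construction,
\begin{equation*}
\ip h{p_y}\leq\varphi\leq\ip h{p_z},\qquad\ip h{q_y}\leq\psi\leq\ip h{q_z},
\end{equation*}
so that $|\varphi|,|\psi|\leq\|h\|$. Since $\int(\varphi\dd\psi+\psi\dd\varphi)=0$, we have
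\begin{equation}\label{eq:four}
\begin{aligned}
D(y,z)={}&\int(\varphi-\ip h{p_y})\dd g_y+\int(\ip h{p_z}-\varphi)\dd g_z\\
+{}&\int(\psi-\ip h{q_y})\dd f_y+\int(\ip h{q_z}-\psi)\dd f_z .
\end{aligned}
\end{equation}
All four integrands are nonnegative, which proves \eqref{eq:D}.

Next, apply \eqref{eq:area} to the signals $\ip yv$ and $\ip zv$. The measure in the inner integral is $(1-\theta)\omega_y+\theta\omega_z$, where
\begin{equation*}
\omega_y=\varphi\dd g_y-\psi\dd f_y,\qquad\omega_z=\varphi\dd g_z-\psi\dd f_z
\end{equation*}
have total variation at most $2\|h\|$. Replace $\nu(f_\theta,g_\theta)$ by $\nu(f_y,g_y)$ in the integral against $\omega_y$, and by $\nu(f_z,g_z)$ in the integral against $\omega_z$. The total error is at most
\begin{equation*}
8\|\nu\|_{C^1}\|h\|^2\int_0^1\theta(1-\theta)\dd\theta=\tfrac43\|\nu\|_{C^1}\|h\|^2,
\end{equation*}
and the resulting expression is
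\begin{equation*}
\int\nu(f_y,g_y)\,\omega_y+\int\nu(f_z,g_z)\,\omega_z .
\end{equation*}
Its difference from $\ip h{P(y)+P(z)}$ consists of the four integrals in \eqref{eq:four}, each with an extra factor $\pm\nu$ in the integrand. Hence
\begin{multline*}
|\Gamma^\nu(z)-\Gamma^\nu(y)-\ip h{P(y)+P(z)}|\\
\leq\|\nu\|_\infty D(y,z)+\tfrac43\|\nu\|_{C^1}\|h\|^2 .
\end{multline*}
This gives \eqref{eq:two} for $\ell_y(z):=\Gamma^\nu(y)+\ip{z-y}{P(y)}$.
\end{proof}

We now divide the unit vectors into few classes on which the right-hand side of \eqref{eq:two} is small. To obtain constants independent of $d$, we use Milman's theorem \cite{Milman}, \cite[Ch.~7]{Pisier}. It states that there is an absolute constant $C_0\geq1$ with the following property. For every symmetric convex body $B\subset\R^d$ there is a centered ellipsoid $E$ such that $B$, $E$ and $B^\circ$ can be covered by at most $C_0^d$ translates of $E$, $B$ and $E^\circ$, respectively.

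\begin{lemma}\label{lem:partition}
Let $d\geq2$, let $Y$ be a finite set of unit vectors, and let $M:Y\to2V$ satisfy $\ip y{M(y)}=1$ and \eqref{eq:D}. For $0<\eta\leq1$, the set $Y$ can be partitioned into at most $(C_1/\eta)^{d-1}$ classes on each of which
\begin{equation*}
D(y,z)+\|z-y\|^2\leq18\eta^2 .
\end{equation*}
The constant $C_1$ is absolute.
\end{lemma}
\begin{proof}
After a linear change of the variable $y$ and the dual change of $M$, we may assume that $E=E^\circ$ is the Euclidean unit ball. To each $(\rho,y)\in[\frac12,1]\times Y$ associate the pair $(\rho y,\rho M(y))\in B\times2V$. The difference $(\Delta,\Delta')$ of the pairs associated with $(\rho,y)$ and $(\rho',z)$ satisfies
\begin{equation}\label{eq:monotone}
\ip\Delta{\Delta'}=(\rho-\rho')^2+\rho\rho'D(y,z)\geq0 .
\end{equation}

Sort the pairs into at most $C_0^{2d}$ groups, in each of which the first components lie in one translate of $E$ and the second components lie in one translate of $2E$. Within a group, the sums of the two components lie in a Euclidean ball of radius $3$. This ball is covered by at most $(13/\eta)^d$ balls of radius $\eta/2$, and we subdivide the group accordingly. Now $|\Delta+\Delta'|\leq\eta$ within each group, so \eqref{eq:monotone} gives
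\begin{equation*}
|\Delta|\leq\eta,\qquad\ip\Delta{\Delta'}\leq\eta^2/2 .
\end{equation*}
The first components therefore lie in a translate of $\eta E$. Covering it by translates of $\eta B$ and subdividing once more, we also obtain $\|\Delta\|\leq2\eta$. The number of groups is $G\leq(13C_0^3/\eta)^d$.

Within a group, $|\rho-\rho'|\leq\|\Delta\|\leq2\eta$. By averaging over $[\frac12,1]$, some value of $\rho$ occurs in at most $4\eta G$ groups. These groups partition $\{\rho\}\times Y$. In each part, $D(y,z)\leq2\eta^2$ by \eqref{eq:monotone}, and $\|z-y\|\leq4\eta$. Since $d\leq2(d-1)$, we can take $C_1=4(13C_0^3)^2$.
\end{proof}

The hypotheses of Lemma \ref{lem:partition} are preserved when $M$ is averaged over several controls. Consequently, one partition serves all of them in the mean.

\begin{lemma}\label{lem:linear}
Let $d\geq2$, let $Y$ be a finite set of unit vectors, and draw a control at random from a finite family. For every $\eta>0$ there is a nonrandom linear space $\mathcal L_\eta\subset\R^Y$ of dimension at most $(C_2/\eta)^{d-1}$, and there are random elements $\Gamma^\nu_\eta\in\mathcal L_\eta$, depending linearly on $\nu\in C^1(Q)$, such that
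\begin{equation*}
\E|\Gamma^\nu(y)-\Gamma^\nu_\eta(y)|\leq72\|\nu\|_{C^1}\eta^2,\qquad y\in Y.
\end{equation*}
The constant $C_2$ is absolute.
\end{lemma}
\begin{proof}
For $\eta>1$ take $\mathcal L_\eta=\{0\}$. Otherwise apply Lemma \ref{lem:partition} to $\E M$, and fix a class $Z$. Put $\hat y=(1,y)\in\R^{d+1}$. The absolutely convex hull $A$ of $\{\hat y\,|\,y\in Z\}$ is the unit ball of a norm on its span. Choose a maximal set $Z_0\subset Z$ whose points $\hat z$ have mutual distances greater than $\frac12$ in this norm. Comparing volumes gives $|Z_0|\leq5^{d+1}$.

Let $A_0$ be the absolutely convex hull of $\{\hat z\,|\,z\in Z_0\}$. Maximality gives $A\subset A_0+\frac12A$, and thus $A\subset2A_0$. Hence there are nonrandom coefficients such that, for $y\in Z$,
\begin{equation*}
\hat y=\sum_{z\in Z_0}c_z(y)\hat z,\qquad\sum_{z\in Z_0}|c_z(y)|\leq2 .
\end{equation*}
Since $\ell_y$ is affine, $\Gamma^\nu(y)=\sum_zc_z(y)\ell_y(z)$. We define
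\begin{equation*}
\Gamma^\nu_\eta(y):=\sum_{z\in Z_0}c_z(y)\ell_z(y).
\end{equation*}
Taking expectations in \eqref{eq:two} gives the error bound. On $Z$, the function $\Gamma^\nu_\eta$ is a linear combination of the coordinates of the maps $y\mapsto c_z(y)\hat y$. Their number is at most $(d+1)5^{d+1}\leq1000^{d-1}$. Summing over the classes proves the lemma with $C_2=1000C_1$.
\end{proof}

We can now bound the stroke of an arbitrary pattern. The proof also has to account for sites with different gains and for materials that vary smoothly with position.

\begin{proposition}\label{prop:converse}
Let $\mu$ be smooth on $\Omega\times Q$, where $n=0$ corresponds to identical operators. Consider $N$ sites with weighting functions $\mu(x_j,\cdot)$, $x_j\in\Omega$, and arbitrary vectors $a_j\in\R^d$. Suppose that there are $\bar\gamma\in\R^N$ and $s>0$ such that, for every $\sigma\in\{-1,1\}^N$, some reachable profile $\gamma^\sigma$ satisfies
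\begin{equation*}
\sigma_j(\gamma^\sigma_j-\bar\gamma_j)\geq s,\qquad j=1,\dots,N.
\end{equation*}
If $d\geq2$, then $s\leq KN^{-2/(d-1)}$, where $K$ depends only on $\mu$ and $n$. If $d=1$, then $s\leq K_pN^{-p}$ for every positive integer $p$, where $K_p$ depends only on $\mu$, $n$ and $p$.
\end{proposition}
\begin{proof}
Fix a control for each $\sigma$, and draw $\sigma$ uniformly. All these controls take values in the convex body
\begin{equation*}
V=\{v\in\R^d\ |\ |v|\leq R,\ |\ip{a_j}v|\leq1\text{ for all }j\}
\end{equation*}
if $R$ is large. In the norm with unit ball $V^\circ$, write $a_j=\rho_jy_j$ with $\|y_j\|=1$ and $0\leq\rho_j\leq1$. The relays of site $j$ outside $[0,\rho_j]^2$ never switch. Rescaling the others gives
\begin{equation*}
\gamma^\sigma_j=c_j+\Gamma^{\nu(\zeta_j)}(y_j),\qquad\zeta_j=(\rho_j,x_j),
\end{equation*}
where $c_j$ does not depend on $\sigma$, and $\nu(\rho,x)$ is the function $(\alpha,\beta)\mapsto\rho^2\mu(x,\rho\alpha,\rho\beta)$. After a smooth extension of $\mu$, the map $\nu$ is smooth from the box $[0,1]\times[-1,1]^n$ to $C^1(Q)$. Below, $K$ denotes various constants depending only on $\mu$ and $n$.

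Assume that $d\geq2$, and put $J=2^{n+1}$. At level $k\geq0$, divide the box dyadically into $J^k$ boxes, and replace $\nu$ on each by a Taylor polynomial of degree $3(n+1)-1$. The error is at most $KJ^{-3k}$. Taking differences of consecutive levels gives $\nu=\sum_{k\geq0}\nu_k$, where
\begin{equation*}
\|\nu_k(\zeta)\|_{C^1}\leq KJ^{-3k},\qquad\nu_k(\zeta)=\sum_{i\leq KJ^k}\chi_{ki}(\zeta)\nu_{ki},
\end{equation*}
with scalar functions $\chi_{ki}$ and fixed $\nu_{ki}\in C^1(Q)$. Given $\eta>0$, apply Lemma \ref{lem:linear} at the scales $\eta_k=\eta J^{5k/4}$ and put
\begin{equation*}
\tilde\gamma^\sigma_j:=c_j+\sum_{k\geq0}\Gamma^{\nu_k(\zeta_j)}_{\eta_k}(y_j).
\end{equation*}
The terms with $\eta_k>1$ vanish. For every $j$,
\begin{equation}\label{eq:error}
\E|\gamma^\sigma_j-\tilde\gamma^\sigma_j|\leq K\sum_kJ^{-3k}\eta_k^2\leq K'\eta^2 .
\end{equation}
By linearity in the weighting function, the $k$-th term lies in the span of the vectors $(\chi_{ki}(\zeta_j)H(y_j))_{j\leq N}$ with $H\in\mathcal L_{\eta_k}$. Thus all $\tilde\gamma^\sigma$ lie in one affine space, whose dimension is at most
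\begin{equation}\label{eq:dimension}
K\sum_kJ^k(C_2/\eta_k)^{d-1}\leq K''(C_2/\eta)^{d-1}.
\end{equation}
Here $K'$ and $K''\geq1$ depend only on $\mu$ and $n$, because $d-1\geq1$. Choose $\eta$ so that the right-hand side of \eqref{eq:dimension} equals $N/20$. Then $\eta\leq20K''C_2N^{-1/(d-1)}$.

Suppose that $s>40K'\eta^2$. By \eqref{eq:error}, the expected number of indices with $|\gamma_j^\sigma-\tilde\gamma_j^\sigma|\geq s$ is less than $N/40$. For at least half of all $\sigma$, the sign vector of $\tilde\gamma^\sigma-\bar\gamma$ therefore differs from $\sigma$ in at most $N/20$ places. Here zero is counted as positive.

An affine space of dimension $l$ cannot realize all sign vectors on $l+1$ coordinates. By the Sauer--Shelah lemma \cite{Sauer}, it realizes at most $\sum_{i\leq l}\binom Ni$ sign vectors in total. The usual entropy bound on binomial sums now gives
\begin{equation*}
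2^{N-1}\leq\Big(\sum_{i\leq N/20}\binom Ni\Big)^2\leq2^{0.58N},
\end{equation*}
which is false for $N\geq3$. Hence $s\leq40K'\eta^2$, as required. For $N\leq2$ the trivial bound $s\leq\|\mu\|_\infty$ suffices.

If $d=1$, there are only two unit vectors, and Lemma \ref{lem:linear} is not needed. Taylor polynomials of degree $p(n+1)-1$ at a single level $k$ give an affine space of dimension $O(J^k)$ and an error $O(J^{-pk})$. For large $N$, choose $J^k$ of order $N$ with the dimension at most $N/20$. The same counting argument gives $s=O(N^{-p})$.
\end{proof}

\section{THE OPTIMAL STROKE AND THE MINIMAL NUMBER OF INPUTS}\label{sec:optimal}

The bound of Proposition \ref{prop:converse} is attained by the \emph{affine pattern}
\begin{equation*}
a(x)=(1,x),\qquad x\in X\subset\Omega,\qquad d=n+1.
\end{equation*}
A value of the control is then an affine function of $x$. On a surface, the three inputs are a uniform field and two uniform gradients. A \emph{pulse with peak $\ell$} is a control that moves linearly from zero to the affine function $\ell$ and back.

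We use controls with three stages, each starting and ending at zero. The \emph{reset} is a pulse with peak $1$, which sets almost every relay in $Q$ to $+1$. In the \emph{negative stage}, $u_x\leq0$ and its minimum is $-b(x)$. This switches down the relays with $\beta<b(x)$. In the \emph{positive stage}, $u_x\geq0$ and its maximum is $w(x)$. This switches up the relays with $\alpha<w(x)$. The remnant is therefore $\gamma(x)=F(x,b(x),w(x))$, where
\begin{equation}\label{eq:F}
F(x,b,w):=\iint_Q\mu_x-2\int_w^1\!\!\int_0^b\mu_x(\alpha,\beta)\dd\beta\dd\alpha .
\end{equation}
We omit $x$ when the operators are identical. Because of the reset, these controls can also overwrite an earlier profile.

\begin{theorem}\label{thm:array}
Let $\mu$ be smooth on $Q$ and not identically zero. There are constants $c,C>0$, depending only on $\mu$, such that for all $N\geq1$ and $d\geq2$,
\begin{equation*}
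c\,N^{-2/(d-1)}\leq S(N,d)\leq C\,N^{-2/(d-1)} .
\end{equation*}
\end{theorem}
\begin{proof}
If the closure of the reachable set contains a cube of side $S>0$, then Proposition \ref{prop:converse} applies, for identical operators, with $s=S/3$. This proves the upper bound.

For the lower bound, note that $\partial_wF(b,w)=2\int_0^b\mu(w,\beta)\dd\beta$ does not vanish identically. Hence there are $\bar b,\bar w\in(0,1)$ and $m,\kappa>0$, depending only on $\mu$, such that
\begin{equation*}
|\partial_wF(\bar b,w)|\geq m\quad\text{on }I:=[\bar w-4\kappa,\bar w+2\kappa]\subset(0,1).
\end{equation*}
Take $n=d-1$ and $\eta=N^{-1/n}$. The balls of radius $\eta$ around a maximal $\eta$-separated subset of $\Omega$ cover $\Omega$. Such a subset thus contains $N$ points $x_1,\dots,x_N$, which we use as the sites of the affine pattern.

Let the negative stage be one pulse with peak $-\bar b$. Given $\theta\in[0,1]^N$, let the positive stage consist of $N$ pulses with the peaks
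\begin{equation}\label{eq:peaks}
\ell_j(x)=\bar w+\kappa\big(|x|^2-|x-x_j|^2+\eta^2\theta_j\big).
\end{equation}
These functions are affine and take values in $I$ on $\Omega$. For $i\neq j$ we have $\ell_i(x_j)\leq\bar w+\kappa|x_j|^2\leq\ell_j(x_j)$. Consequently,
\begin{equation}\label{eq:box}
\gamma(x_j)=F\big(\bar b,\ \bar w+\kappa|x_j|^2+\kappa\eta^2\theta_j\big).
\end{equation}
This value depends only on $\theta_j$, and it covers an interval of length at least $m\kappa\eta^2$. We can take $c=m\kappa$.
\end{proof}

With logarithmically many inputs, the loss of stroke can be made arbitrarily small. We use the standard random construction of almost orthogonal vectors.

\begin{proposition}\label{prop:log}
Let $\mu$ be as in Theorem \ref{thm:array}, $N\geq2$ and $0<\varepsilon<1$. If $d\geq4\varepsilon^{-2}\ln N$, then
\begin{equation*}
S(N,d)\geq S_1-8\|\mu\|_\infty\varepsilon .
\end{equation*}
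For each fixed $\vartheta\in(0,1)$, the least $d$ with $S(N,d)\geq\vartheta S_1$ is therefore $\Theta(\log N)$ as $N\to\infty$.
\end{proposition}
\begin{proof}
Draw $a_1,\dots,a_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. By Hoeffding's inequality, $|\ip{a_i}{a_j}|>\varepsilon$ has probability at most $2\exp(-d\varepsilon^2/2)\leq2N^{-2}$ for $i\neq j$. We can thus fix unit vectors for which none of these events occurs.

Take two scalar signals $u_0,u_1$ on a common interval, with remnants $\gamma_0<\gamma_1$. For $\theta\in[0,1]^N$, apply the controls $a_j((1-\theta_j)u_0+\theta_ju_1)$ in $N$ consecutive time slots. Outside its own slot, each site receives a signal bounded by $\varepsilon$. Put $\delta=4\|\mu\|_\infty\varepsilon$. By \eqref{eq:lip}, the remnant of site $j$ is continuous in $\theta$. It is at most $\gamma_0+\delta$ when $\theta_j=0$, and at least $\gamma_1-\delta$ when $\theta_j=1$. The Poincar\'e--Miranda theorem shows that every point of $[\gamma_0+\delta,\gamma_1-\delta]^N$ is reachable. Letting $\gamma_1-\gamma_0$ tend to $S_1$ proves the first claim, and hence that $O(\log N)$ inputs suffice.

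Conversely, if $d\geq2$ and $S(N,d)\geq\vartheta S_1$, then Theorem \ref{thm:array} gives
\begin{equation*}
2\ln N\leq(d-1)\ln\big(C/(\vartheta S_1)\big).
\end{equation*}
The case $d=1$ is excluded for large $N$ by $S(N,1)\leq S(N,2)$.
\end{proof}

We turn to a continuous layer. The positive stage stores the upper envelope of the applied affine fields, and every smooth convex function is the envelope of its tangent planes. Since strict positivity of the Hessian is an open condition, this yields an open set of profiles.

\begin{theorem}\label{thm:continuum}
Let $n\geq1$, $X=\Omega$ and $\mu_x=\mu(x,\cdot)$, where $\mu$ is smooth on $\Omega\times Q$.
\begin{itemize}
\item[(a)] Assume that there are $\bar b,\bar w\in(0,1)$ with
\begin{equation}\label{eq:nondegenerate}
\int_0^{\bar b}\mu(x,\bar w,\beta)\dd\beta\neq0\quad\text{for all }x\in\Omega .
\end{equation}
This holds if $\mu>0$, or if $\mu$ is nonzero and independent of $x$. Then the reachable set of the affine pattern contains a nonempty open subset of $C^2(\Omega)$.
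\item[(b)] If $\mu$ is positive and independent of $x$, then this reachable set contains a $C^2$ neighborhood of every constant $\gamma_0$ with $|\gamma_0|<\iint_Q\mu$.
\item[(c)] Let $a:\Omega\to\R^d$ be any pattern, continuous or not, and let $r>0$. If the uniform closure of its reachable set contains a nonempty open subset of $C^r(\Omega)$, then $d\geq1+2n/r$.
\end{itemize}
Under \eqref{eq:nondegenerate}, the least number of inputs that reach a nonempty $C^2$-open set is thus $n+1$. With this number of inputs, $C^2$ cannot be replaced by $C^r$ for any $r<2$.
\end{theorem}
\begin{proof}
Let $\mathcal W$ be the set of $w\in C^2(\Omega)$ whose Hessian is positive definite on $\Omega$ and whose tangent planes
\begin{equation*}
\ell_y(x)=w(y)+\ip{\nabla w(y)}{x-y}
\end{equation*}
take values in $(0,1)$ for all $x,y\in\Omega$. By compactness, $\mathcal W$ is open in $C^2(\Omega)$. Given $w\in\mathcal W$, take a continuous curve $y(t)$ that maps a compact interval onto $\Omega$. Apply the field $\ell_{y(t)}$, preceded and followed by linear ramps from and to zero. This is a positive stage, and its maximum at $x$ is $w(x)$ by convexity. Reversing the sign gives a negative stage for any $b\in\mathcal W$.

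(a) Take $b\equiv\bar b$ and $w^\circ=\bar w+\kappa|x|^2$. For small $\kappa>0$ we have $w^\circ\in\mathcal W$ and $\partial_wF(x,\bar b,w^\circ(x))\neq0$ on $\Omega$. Put $\gamma^\circ(x)=F(x,\bar b,w^\circ(x))$. By the implicit function theorem, the equation $F(x,\bar b,w)=\gamma$ has a smooth solution $w=W(x,\gamma)$ near the graph of $\gamma^\circ$, with $W(x,\gamma^\circ(x))=w^\circ(x)$. The map
\begin{equation*}
\gamma_d\mapsto w^*:=W(\cdot,\gamma_d(\cdot))
\end{equation*}
is continuous in $C^2$. Hence $w^*\in\mathcal W$ for all $\gamma_d$ near $\gamma^\circ$, and the positive stage with maximum $w^*$ produces $\gamma_d$ exactly.

(b) On $(0,1)^2$ we have $\partial_bF<0<\partial_wF$, and $F$ takes every value strictly between $\pm\iint_Q\mu$. Choose $(\bar b,\bar w)$ with $F(\bar b,\bar w)=\gamma_0$. Near this point, the level set is a smooth graph $w=H(b)$ with $H'>0$. Put $b(x)=\bar b+\kappa|x|^2$ and $w^\circ=H\circ b$. The Hessian of $w^\circ$ is $2\kappa H'(\bar b)\,\mathrm{Id}+O(\kappa^2)$, and its tangent planes equal $\bar w+O(\kappa)$ on $\Omega$. For small $\kappa$, both $b$ and $w^\circ$ therefore belong to $\mathcal W$. Since $F(b,w^\circ)\equiv\gamma_0$, the argument of (a) applies with this negative stage and $\gamma^\circ\equiv\gamma_0$.

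(c) Let $\gamma^\circ$ belong to the open set. For small $h$, take an $h$-separated set of $N\geq h^{-n}$ points $x_j\in\Omega$. Let $\chi$ be smooth and supported in $|x|\leq\frac14$, with $\chi(0)=1$. For a small $\varepsilon>0$ independent of $h$, all the profiles
\begin{equation*}
\gamma^\circ(x)+\varepsilon h^r\sum_j\sigma_j\chi\big((x-x_j)/h\big),\qquad\sigma\in\{-1,1\}^N,
\end{equation*}
lie in the open set. Proposition \ref{prop:converse} applies to the sites $x_j$ with $s=\varepsilon h^r/2$. For $d=1$ it gives $h^r=O(h^{np})$ for every $p$, which is impossible. For $d\geq2$ it gives $h^r=O(h^{2n/(d-1)})$, and so $r\geq2n/(d-1)$.
\end{proof}

We remark that part (a) does not require exactly linear fields. Let $a(x)=(1,z(x))$, where $z:\Omega\to\R^n$ is any smooth embedding. For $w=\bar w+\kappa|z|^2+\phi$, replace the tangent planes by
\begin{multline*}
\ell_y(x)=\bar w+\kappa\big(|z(x)|^2-|z(x)-z(y)|^2\big)\\
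+\phi(y)+\phi'(y)z'(y)^{-1}\big(z(x)-z(y)\big),
\end{multline*}
which is affine in $z(x)$. Then $w(x)-\ell_y(x)$ equals $\kappa|z(x)-z(y)|^2+O(\|\phi\|_{C^2}|x-y|^2)$. This is nonnegative for small $\phi$, and the same proof applies.

\section{THE RECURSIVE ALGORITHM FOR THE REMNANT PROFILE}

The controls of Section \ref{sec:optimal} are computed from the weighting function. Moreover, for $n\geq2$ the exact control in Theorem \ref{thm:continuum} follows a space-filling curve. We now replace the positive stage by finitely many pulses per iteration, computed from the measured remnant error.

Consider the affine pattern on $X\subset\Omega$ after the reset and a fixed negative stage, and write $F_x(w)=F(x,b(x),w)$. Fix an interval $[w_-,w_+]\subset(0,1]$ and a finite set $\Xi\subset\R^n$ of slopes, with $0\in\Xi$ and $|\xi|\leq w_-/2$ for all $\xi\in\Xi$. For a bounded function $z$ on $X$, define
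\begin{align*}
\ell_\xi[z](x)&:=\ip\xi x+\inf_{y\in X}\big(z(y)-\ip\xi y\big),\\
\Pi z&:=\max_{\xi\in\Xi}\ell_\xi[z].
\end{align*}
Thus $\Pi z$ is the envelope of the affine minorants of $z$ with slopes in $\Xi$, a discrete version of the convex envelope.

The algorithm starts with one pulse with peak $w_0\equiv w_-$. At step $k$, it measures the error $e_k$, which is the current profile minus the target $\gamma_d$. It then applies the $|\Xi|$ pulses with peaks $\ell_\xi[w_k-\lambda e_k]$ and sets
\begin{equation}\label{eq:update}
w_{k+1}=\Pi(w_k-\lambda e_k).
\end{equation}
No further reset is used. For a single site, \eqref{eq:update} is the update rule of \cite{VJP}.

\begin{proposition}\label{prop:algorithm}
Assume that $0<m\leq F_x'\leq L$ on $[w_-,w_+]$ for all $x\in X$, and that $\gamma_d(x)=F_x(w^*(x))$ for some $w^*:X\to[w_-,w_+]$. Put $\delta=\sup_X(w^*-\Pi w^*)$. If $0<\lambda\leq1/L$, then all pulses respect the amplitude limit, $e_k\leq e_{k+1}\leq0$, and
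\begin{equation}\label{eq:rate}
\sup_X|e_k|\leq L(1-\lambda m)^k+\frac{L\delta}{\lambda m}.
\end{equation}
\end{proposition}
\begin{proof}
The map $\Pi$ preserves order, commutes with the addition of constants, and satisfies $\Pi\Pi z=\Pi z\leq z$ on $X$. We show by induction that $w_-\leq w_k=\Pi w_k\leq w^*$, and that $w_k$ is the maximum of the peaks applied so far in the positive stage. This holds for $k=0$.

Assume it for $k$. By \eqref{eq:F}, $e_k=F_x(w_k)-F_x(w^*)$. Hence $z_k=w_k-\lambda e_k$ satisfies
\begin{equation}\label{eq:sandwich}
w_k\leq w^*-(1-\lambda m)(w^*-w_k)\leq z_k\leq w^* .
\end{equation}
On $X$ we obtain $0\leq w_--2|\xi|\leq\ell_\xi[z_k]\leq1$, so the new pulses continue the positive stage. Applying $\Pi$ to \eqref{eq:sandwich} gives $w_k\leq w_{k+1}\leq w^*$. This completes the induction and proves $e_k\leq e_{k+1}\leq0$.

Put $r_k=\sup_X(w^*-w_k)$. By \eqref{eq:sandwich}, $w_{k+1}\geq\Pi w^*-(1-\lambda m)r_k$, and therefore $r_{k+1}\leq(1-\lambda m)r_k+\delta$. Since $r_0\leq1$ and $|e_k|\leq Lr_k$, we obtain \eqref{eq:rate}.
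\end{proof}

If $-L\leq F_x'\leq-m$, the result applies after changing the sign of the output. It remains to evaluate $\delta$ in our two constructions.

For the array of Theorem \ref{thm:array}, take $[w_-,w_+]=[\bar w,\bar w+2\kappa]$ and $\Xi=\{0,2\kappa x_1,\dots,2\kappa x_N\}$. For every target of the form \eqref{eq:box}, the function \eqref{eq:peaks} is a minorant of $w^*$ on $X$ that touches it at $x_j$. Thus $\delta=0$. With $N+1$ pulses per iteration, the error tends to zero at a geometric rate independent of $N$ and $d$.

For a layer, suppose that $|\nabla w^*|\leq w_-/2$ and that the Hessian of $w^*$ is at least $\kappa_0\,\mathrm{Id}$, with $\kappa_0>0$. If $\kappa$ is small in the proof of Theorem \ref{thm:continuum}, these conditions hold for all targets in a $C^2$ neighborhood of $\gamma^\circ$, with a fixed small interval $[w_-,w_+]$ around $\bar w$. Let $\Xi$ be an $h$-net of the ball of radius $w_-/2$. Given $x$, choose $\xi\in\Xi$ within $h$ of $\nabla w^*(x)$. For all $y\in\Omega$,
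\begin{multline*}
w^*(y)-w^*(x)-\ip\xi{y-x}\\
\geq\tfrac12\kappa_0|y-x|^2-h|y-x|\geq-h^2/(2\kappa_0).
\end{multline*}
Hence $\delta\leq h^2/(2\kappa_0)$. With $T$ pulses per iteration, the limiting error is $O(T^{-2/n})$.

\section{EXAMPLE}

We illustrate the constructions in closed form for the Rayleigh law $\mu\equiv\frac12$. Here $S_1=1$, and after a negative stage with $b\equiv1$ the remnant is $\gamma=w-\frac12$.

On the unit disk, consider the target
\begin{equation*}
\gamma_d(x)=\tfrac14+\tfrac18|x|^2+A\cos\ip kx,
\end{equation*}
where $|k|\geq2$ and $|A|\leq1/(4|k|^2)$. The function $w=\gamma_d+\frac12$ is convex, and its tangent planes take values in $[\frac1{16},\frac{15}{16}]$ on the disk. Three inputs therefore write, on a fixed paraboloid, a ripple of any direction and arbitrarily short wavelength. The available amplitude decreases with the square of the wavelength.

More inputs give much larger strokes. Let the sites $x_j\in\{\pm n^{-1/2}\}^n$ be the words of a binary code with minimum distance $\Delta$. Apply the pulses with peaks $w_j(1+\ip{x_j}x)/2$, where $w_j\in[1-\Delta/n,1]$. The $j$-th peak equals $w_j$ at site $j$ and lies in $[0,1-\Delta/n]$ at every other site. The stroke is thus at least $\Delta/n$. Using all words of length $14$, an array of $128\times128$ actuators has stroke at least $1/14$ with $15$ inputs. With the Reed--Muller code of length $32$, dimension $16$ and distance $8$, an array of $256\times256$ actuators has stroke at least $1/4$ with $33$ inputs. Row and column addressing uses $256$ and $512$ lines for these arrays. It has the advantage that it needs no mixing network and can be operated with one switched amplifier \cite{Huisman}.

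\section{CONCLUSIONS}

We determined how many shared inputs remnant control requires, for smooth weighting functions under an amplitude limit and from the depolarized state. For $N$ identical nontrivial operators and $d\geq2$ inputs, the optimal stroke is of order $N^{-2/(d-1)}$. For a nondegenerate $n$-dimensional layer, $n+1$ inputs are necessary and sufficient to reach a $C^2$-open set of profiles. The latter result is local in the profile, and the constants in the former are not optimized. Creep, the feedback of the polarization on the field, and the elastic coupling between remnant strain and mirror surface lie outside the model considered here.

\end{document}
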